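# One Late Bit: Pan-Private Uniformity Testing without Atomic Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pan-private algorithm reads a stream and remains differentially private against an intruder who sees its output and one snapshot of its memory. Amin, Joseph, and Mao showed that pure pan-private uniformity testing over $k$ elements takes $\Theta(k^{2/3})$ samples, while sequentially interactive locally private testing takes $\Theta(k)$. Their model assumes that each sample is received and absorbed in one indivisible step. We show that the separation disappears if even the last bit of each sample arrives in a step of its own.

More generally, suppose each sample arrives in two pieces, the second taking $L$ values, where $k$ and $L$ are powers of two and $2\le L\le k/2$. For distance $\alpha\le 1/4$ and privacy parameter $\varepsilon\le1$, let $N=k/(\alpha^2\varepsilon^2)$, which is the local sample complexity. We prove that the pan-private sample complexity is
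$$\Theta\big(N/\sqrt L+N^{2/3}\big).$$
The upper bound has pure privacy, and the lower bound allows $\delta\le\varepsilon^3/k$.

The phenomenon extends beyond uniformity. For a known feature distribution and noisy binary labels of known mean, any pure pan-private goodness-of-fit tester that uses $m$ samples with late labels yields a noninteractive public-coin local tester that uses $O(m\log^3 m)$.

## 1 Introduction

Models of differential privacy [12] differ in who may hold raw data, and for how long. In the *central* model an operator holds it indefinitely. In the *local* model [16] the operator never holds it, and accuracy often suffers. *Pan-privacy* [13] lets the operator see each record as it arrives, provided that whatever it remembers afterwards is safe to expose once.

Amin, Joseph, and Mao [5] measured the value of this brief access. Against two intrusions it has none, since pure pan-privacy is then equivalent to sequentially interactive local privacy. Against one intrusion it has polynomial value: the sample complexity of uniformity testing drops from $\Theta(k)$ to $\Theta(k^{2/3})$.

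A footnote in their paper records a standard assumption. Receiving a record and updating the state form one *atomic* step, which the intruder cannot interrupt. Some assumption of this kind is necessary, but it need not cover a whole record. Long records are read a word at a time, and many records do not even exist all at once. An advertisement is shown before it is clicked, and a treatment is chosen before its outcome is known.

We therefore study a mild weakening. Each record consists of a *feature* and a *label*. Each piece is processed atomically, the label immediately follows its feature, and the single intrusion may fall between them. We call these *split records*. This is the original user-level notion of pan-privacy [13], specialized to users who contribute two consecutive events.

### 1.1 Contributions

Throughout, $\varepsilon\le1$. For uniformity testing we also assume that $\alpha\le1/4$ and that the domain size $k$ and number of labels $L$ are powers of two with $2\le L\le k/2$. We write $N=k/(\alpha^2\varepsilon^2)$.

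1. For a known feature distribution and noisy binary labels, we bound the distinguishing power of any pure pan-private algorithm on split records by that of a one-bit local randomizer, plus a term for the mean label. This converts goodness-of-fit testers into noninteractive local testers and gives a lower bound for noisy logistic regression (Section 3).
2. We give an $\varepsilon$-pan-private uniformity tester on $O(N/\sqrt L+N^{2/3})$ split records (Section 4).
3. We prove a lower bound that matches in all of $k,L,\alpha,\varepsilon$. It holds for $\delta\le\varepsilon^3/k$, and even if each state need only be private by itself (Section 5).

One late bit ($L=2$) thus raises the sample complexity to the local one, up to a constant factor. For constant $\alpha$ and $\varepsilon$, the $k^{2/3}$ rate survives if and only if $L=\Omega(k^{2/3})$. In other words, the last two thirds of each sample's bits must be read in one step.

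The two-intrusion reduction of [5] does not give these results. With two intrusions, every state transition must be a local randomizer. With one intrusion this is false, even for split records. For example, an algorithm may keep a table of independent Gaussians and, on reading feature $j$, move entry $j$ to a register and redraw that entry. The new state is independent of $j$, yet the old and new states together reveal $j$ exactly.

If the table carries a weak signal about the distribution, such lookups let the algorithm use that signal without randomizing the feature. However, each lookup consumes part of the table. Our main lemma shows that some such loss is unavoidable, and that a noisy label repays only a fraction of it.

### 1.2 Related Work

The closest work is [5]. Figure 1 compares the bounds. Its local lower bound was also obtained in [3, 7]. Later work gave shuffle-private testers with the $k^{2/3}$ rate [6, 8] and pan-private lower bounds for learning and selection [9]. These papers all treat a record as indivisible.

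| Setting | Previous work | This work |
|---|---|---|
| Central (constant $\alpha,\varepsilon$) | $\Theta(\sqrt k)$ [4] | – |
| Pan-private, atomic records | $O\big(\frac{k^{2/3}}{\alpha^{4/3}\varepsilon^{2/3}}+\frac{\sqrt k}{\alpha^2}+\frac{\sqrt k}{\alpha\varepsilon}\big)$, tight in $k$ [5] | – |
| Pan-private, split records | $\Omega\big(\frac{k^{2/3}}{\alpha^{4/3}\varepsilon^{2/3}}+\frac{\sqrt k}{\alpha^2}+\frac1{\alpha\varepsilon}\big)$, implied by [5] | $\Theta\big(\frac{k}{\alpha^2\varepsilon^2\sqrt L}+\frac{k^{2/3}}{\alpha^{4/3}\varepsilon^{4/3}}\big)$ |
| Sequentially interactive local | $\Theta\big(\frac k{\alpha^2\varepsilon^2}\big)$ [1, 5] | – |

*Figure 1: Sample complexity of uniformity testing under pure privacy.*

User-level pan-privacy was studied for counting problems in [13, 18], and for repeated intrusions on a user's own device in [14]. McGregor et al. [17] proved lower bounds for inner products when each of two parties holds half of every record. In streaming terms, all records in their setting are unfinished at once. In ours, at most one record is ever unfinished.

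We borrow several techniques. Our lower bound uses a variant of Paninski's construction [19] and the sample-by-sample information accounting of [5, 10]. From [5] we also take a group privacy estimate and the device of conditioning on all but one hidden sign. The new ingredient is Lemma 1, which is in the spirit of strong data processing inequalities [20].

Our tester uses random hashing as in [1, 2] and a low-sensitivity $\ell_1$ statistic as in [4, 11]. The idea of overwriting a table of random bits with slightly biased bits comes from the density estimator of [13].

## 2 Preliminaries

### 2.1 Central and Local Differential Privacy

Two streams are *neighbors* if they differ in one record. A random variable $Z$ computed from a stream is *$(\varepsilon,\delta)$-differentially private* if
$$\mathbb P_s[Z\in S]\le e^\varepsilon\,\mathbb P_{s'}[Z\in S]+\delta$$
for all neighbors $s,s'$ and events $S$. We omit $\delta$ when it is zero. An *$(\varepsilon,\delta)$-randomizer* is such a function of a single input.

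In a *locally private* protocol, each user publishes the output of a randomizer applied to their record. The protocol is *sequentially interactive* if each randomizer may depend on earlier messages. It is *noninteractive* if the randomizers depend only on public coins.

### 2.2 Pan-privacy for Split Records

A record is a pair $(J,V)\in\mathcal J\times[L]$ with $\mathcal J$ finite. Neighboring streams may differ in both pieces of one record.

**Definition 1.** An *algorithm on $m$ split records* starts from a random state $M_0$. For $t=1,\dots,m$, it computes a *waiting state* $W_t$ from $(M_{t-1},J_t)$ and then a state $M_t$ from $(W_t,V_t)$. Finally it computes an output $O$ from $M_m$. Each step may use fresh randomness.

The algorithm is *$(\varepsilon,\delta)$-pan-private* if $(Z,O)$ is $(\varepsilon,\delta)$-differentially private for each $Z\in\{M_0,W_1,M_1,\dots,W_m,M_m\}$. It is *$(\varepsilon,\delta)$-state-private* if each such $Z$ alone is $(\varepsilon,\delta)$-differentially private.

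There is no limit on memory or computation. Our tester is pan-private, and our lower bounds assume only state privacy.

When $L=2$, any sequentially interactive $\varepsilon$-locally private protocol can be run $2\varepsilon$-state-privately. On reading $J_t$, prepare one message for each possible label. On reading $V_t$, keep the appropriate one. Our lower bound therefore contains the local lower bound of [5] for $\varepsilon\le1/2$.

### 2.3 Le Cam Divergence

Define $\mathrm{LC}(P_+,P_-)=\frac12\int\frac{(dP_+-dP_-)^2}{dP_++dP_-}$. Let $B$ be a uniform sign, and let $Z$ have law $P_B$ given $B$. Then
$$\Phi(Z):=\mathbb E\big[\mathbb E[B\mid Z]^2\big]=\mathrm{LC}(P_+,P_-)\ge\|P_+-P_-\|_{TV}^2 .$$
By Jensen's inequality, randomized post-processing cannot increase $\Phi$. By orthogonality,
$$\Phi(Z,Z')-\Phi(Z)=\mathbb E\big[(\mathbb E[B\mid Z,Z']-\mathbb E[B\mid Z])^2\big].$$

## 3 Split Records and Local Privacy

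We begin with an inequality that holds for every algorithm on split records, private or not. Fix a distribution $\mu$ on $\mathcal J$ and functions $f_+,f_-:\mathcal J\times[L]\to[-\frac12,\frac12]$ with $\sum_vf_\pm(j,v)=0$ for all $j$. Draw a uniform sign $B$, and then draw the records independently from $\mu(j)(1+f_B(j,v))/L$.

Write $\mathbb E_-$ for expectation given $B=-1$, and define
$$\lambda_t=\Phi(W_t,J_t)-\Phi(W_t),\qquad \kappa_t=\frac1L\sum_{v}\mathbb E_-\Big[\mathbb E_-\big[f_+(J_t,v)-f_-(J_t,v)\mid W_t\big]^2\Big].$$
Here $\lambda_t\ge0$ measures information about $B$ that is lost because $J_t$ is forgotten. The quantity $\kappa_t$ depends only on what the single state $W_t$ reveals about $J_t$, so one intrusion is enough to control it.

**Lemma 1.** *For every $s\le m$,*
$$\Phi(M_s)+\frac14\sum_{t\le s}\lambda_t\le2\sum_{t\le s}\kappa_t .$$

*Proof.* Fix $t$ and drop it from $W_t,J_t,V_t$. Since $J$ is independent of $(B,M_{t-1})$, the pair $(W,J)$ is a post-processing of $M_{t-1}$. Hence
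$$\Phi(W)\le\Phi(M_{t-1})-\lambda_t.\tag{1}$$

Next we bound what the label adds. Let $\eta=\mathbb E[B\mid W]$ and $\xi=\mathbb E[B\mid W,J]-\eta$, so that $\mathbb E[\xi^2]=\lambda_t$. Let
$$u_v=\mathbb E[f_B(J,v)\mid W]\ge-\tfrac12,\qquad C_v=\mathbb E[(B-\eta)f_B(J,v)\mid W].$$
Given $(B,J,W)$, the label equals $v$ with probability $(1+f_B(J,v))/L$. Bayes' rule gives $\mathbb P[V=v\mid W]=(1+u_v)/L$ and $\mathbb E[B\mid W,V=v]-\eta=C_v/(1+u_v)$. Therefore
$$\Phi(W,V)-\Phi(W)=\frac1L\sum_v\mathbb E\Big[\frac{C_v^2}{1+u_v}\Big]\le\frac1L\sum_v\mathbb E[2C_v^2].\tag{2}$$

Write $f_B=f_+-\mathbf 1_{B=-1}(f_+-f_-)$, and let $D_v=\mathbb E_-[f_+(J,v)-f_-(J,v)\mid W]$. Since $\mathbb P[B=-1\mid W]=(1-\eta)/2$,
$$C_v=\mathbb E[\xi f_+(J,v)\mid W]+\tfrac12(1-\eta^2)D_v .$$
Using $(x+y)^2\le\frac32x^2+3y^2$, $|f_+|\le\frac12$, and $(1-\eta)(1+\eta)^2\le\frac43$, we get
$$2C_v^2\le\tfrac34\,\mathbb E[\xi^2\mid W]+2(1-\eta)D_v^2 .$$

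The law of $W$ given $B=-1$ has density $1-\eta$ with respect to the law of $W$. So (2) is at most $\frac34\lambda_t+2\kappa_t$. Combining this with (1),
$$\Phi(M_t)\le\Phi(W,V)\le\Phi(M_{t-1})-\tfrac14\lambda_t+2\kappa_t .$$
Summing over $t$ and using $\Phi(M_0)=0$ proves the claim. ∎

We now specialize to labels in $\{\pm1\}$. A *noisy labeling* is a function $f:\mathcal J\to[-\frac12,\frac12]$. It defines the record distribution $P_f(j,v)=\mu(j)(1+vf(j))/2$. Let $\mathcal A(f)$ be the output distribution of an algorithm $\mathcal A$ on independent records from $P_f$, and let $\langle g,h\rangle=\mathbb E_\mu[gh]$.

**Theorem 1.** *Let $\mathcal A$ be $\varepsilon$-state-private on $m$ split records with binary labels, where $\varepsilon\le1$. Fix $\mu$ and a noisy labeling $f_0$. There is a random function $\varphi:\mathcal J\to[-2\varepsilon,2\varepsilon]$ such that, for every noisy labeling $f$,*
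$$\mathrm{LC}\big(\mathcal A(f),\mathcal A(f_0)\big)\le2m\Big(\mathbb E\big[\langle\varphi,f-f_0\rangle^2\big]+\langle1,f-f_0\rangle^2\Big).$$

*Proof.* Pick $t\in[m]$ uniformly, and simulate $\mathcal A$ on $P_{f_0}$ to obtain a waiting state $w$ at time $t$. Still under $P_{f_0}$, let $\ell(j)$ be the density at $w$ of the law of $W_t$ given $J_t=j$, with respect to the law of $W_t$. State privacy gives $\ell(j)\in[e^{-\varepsilon},e^{\varepsilon}]$ almost surely.

Set $\varphi=\ell-1$. Then $|\varphi|\le2\varepsilon$, and $\mathbb E[\varphi(j)]=0$ for each $j$. Apply Lemma 1 with $f_+(j,v)=vf(j)$ and $f_-(j,v)=vf_0(j)$. The posterior of $J_t$ under $P_{f_0}$ is $\mu\ell$, so
$$\frac1m\sum_t\kappa_t=\mathbb E\big[\langle1+\varphi,f-f_0\rangle^2\big].$$
The cross term has mean zero, and the output is a post-processing of $M_m$. ∎

The first term in Theorem 1 can be measured locally. Given a public draw of $\varphi$, a user holding $(j,v)$ publishes a random sign with mean
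$$\varphi(j)\,(v-f_0(j))/9.\tag{3}$$
This mean lies in $[-\varepsilon/3,\varepsilon/3]$, and $\frac{1+\varepsilon/3}{1-\varepsilon/3}\le e^\varepsilon$, so this is an $\varepsilon$-randomizer of the whole record. Under $P_f$ the published sign has mean $b=\langle\varphi,f-f_0\rangle/9$.

To turn this into a test, we use a version of Levin's work investment strategy (see [15]). Its proof is in Appendix A.

**Lemma 2.** *Suppose we can draw independent $\pm1$-valued coins, each with a random mean $b$, and flip each coin repeatedly. For $\beta\le1/2$, a nonadaptive procedure with $O(\beta^{-1}\log^3(1/\beta))$ flips distinguishes $b\equiv0$ from $\mathbb E[b^2]\ge\beta$ with error at most $1/10$.*

**Corollary 1.** *In the setting of Theorem 1, suppose that $m\ge2$ and that $\mathcal A$ distinguishes $f_0$ from every noisy labeling in a family $\mathcal F$, with error at most $1/3$. If every $f\in\mathcal F$ has the same mean as $f_0$, then a noninteractive $\varepsilon$-locally private protocol does the same with $O(m\log^3m)$ one-bit messages. Without the condition on the means, $O(m\log^3m+m/\varepsilon^2)$ messages suffice.*

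*Proof.* For $f\in\mathcal F$, the left side in Theorem 1 is at least $1/9$. So either $\mathbb E[b^2]\ge1/(2916m)$ or $\langle1,f-f_0\rangle^2\ge1/(36m)$. Both quantities vanish when $f=f_0$.

Lemma 2 detects the first case, with each draw of $\varphi$ serving as a coin and each message (3) as a flip. Randomized response on $O(m/\varepsilon^2)$ further labels detects the second case, which cannot occur when the means agree. ∎

For atomic records this conversion is impossible. The instances of Section 5 with $L=2$ satisfy its hypotheses, and for constant $\alpha,\varepsilon$ they take $O(k^{2/3})$ atomic pan-private samples but $\Omega(k)$ local samples.

Theorem 1 compares divergences. Unlike the two-intrusion theorem of [5], it does not simulate the output distribution. It is nonetheless strong enough for estimation lower bounds. We illustrate with logistic regression in which each label is flipped with probability $1/4$.

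**Corollary 2.** *Let $\mu$ be uniform on $\{\pm1\}^d$, let $f_\theta(j)=\frac12\tanh(\theta\cdot j)$, and let $\varepsilon\le1$. Every $\varepsilon$-state-private estimator on $m$ split records satisfies*
$$\sup_{\|\theta\|_2\le1}\mathbb E\|\hat\theta-\theta\|_2^2\ge\frac14\min\Big\{1,\frac{d^2}{128m\varepsilon^2}\Big\}.$$

*Proof.* Let $\gamma^2$ be the minimum above, and fix $\theta\in\{\pm\gamma/\sqrt d\}^d$. Let $\theta^i$ be $\theta$ with coordinate $i$ negated. By Taylor's theorem,
$$f_{\theta^i}(j)-f_\theta(j)=-\theta_ij_i\tanh'(\theta\cdot j)+r_i(j),\qquad |r_i|\le\gamma^2/d.$$
The functions $j\mapsto j_i$ are orthonormal. For $|\varphi|\le2\varepsilon$, Bessel's inequality therefore gives
$$\sum_i\langle\varphi,f_{\theta^i}-f_\theta\rangle^2\le\frac{8\varepsilon^2\gamma^2}d+\frac{8\varepsilon^2\gamma^4}d\le\frac{16\varepsilon^2\gamma^2}d.$$

Every $f_\theta$ has mean zero. Theorem 1 with $f_0=f_\theta$ shows that the average over $i$ of $\|\mathcal A(f_{\theta^i})-\mathcal A(f_\theta)\|_{TV}$ is at most $\sqrt{32m\varepsilon^2\gamma^2/d^2}\le\frac12$. For uniformly random $\theta$, the estimator thus gets at least $d/4$ signs wrong in expectation. Each wrong sign costs at least $\gamma^2/d$. ∎

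## 4 Uniformity Testing

We now take $\mathcal J=[k/L]$, so there are $k$ possible records. Let $U_k$ denote the uniform distribution on them.

**Definition 2.** A *uniformity tester* receives independent records from an unknown $p$. It must accept with probability at least $2/3$ if $p=U_k$, and reject with probability at least $2/3$ if $\|p-U_k\|_{TV}\ge\alpha$.

### 4.1 Building Block: TableTest

Our first tester handles distributions whose label marginal $p_V$ is nearly uniform. It compresses each feature into one nearly unbiased sign and uses the label to decide where to store that sign. Adding the sign to a counter would require extra noise to hide the label. Instead, the sign overwrites a cell in a table of random signs, which hides the label at no further cost.

Let $n$ be the largest power of two not exceeding $\min\{L,N^{2/3}\}$, and note that $n\ge2$. Let $R$ be the smallest even integer that is at least $KN/n^{3/2}$, for a large absolute constant $K$. The tester uses
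$$m_0=nR\le KN/\sqrt n+2n=O\big(N/\sqrt L+N^{2/3}\big)$$
records. Let $\rho=\tanh(\varepsilon/4)\ge\varepsilon/5$. Let $F(\theta)$ be the expected absolute value of a sum of $R$ independent signs with mean $\theta$.

> **Algorithm 1: TableTest**
>
> 1. Partition $[L]$ into $n$ groups $G_1,\dots,G_n$ of equal size. Set $S\gets0\in\mathbb Z^n$.
> 2. Draw independent uniform signs $(r_j)_{j\in\mathcal J}$ and $(g_v)_{v\in[L]}$. Set $h(j)=(r_j-\bar r)/2$, where $\bar r$ is the average of the $r_j$.
> 3. Repeat $R$ times:
>    - Draw $H\in\{\pm1\}^n$ uniformly.
>    - For each of the next $n$ records:
>      - On reading $J$, store a random sign $z$ with mean $\rho h(J)$.
>      - On reading $V\in G_i$, set $H_i\gets zg_V$ and erase $z$.
>    - Set $S\gets S+H$.
> 4. Reject if and only if $\|S\|_1+\mathsf{Lap}(8/\varepsilon)>nF(0)+30\sqrt{m_0}$.

The analysis needs one calculation, which we defer to Appendix A.

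**Lemma 3.** *$F$ is even and convex. For $\theta\in[0,1]$,*
$$F(\theta)-F(0)\ge\tfrac{\sqrt R}{12}\min\{R\theta^2,\sqrt R\,\theta\}.$$

**Lemma 4.** *TableTest is $\varepsilon$-pan-private on split records. It rejects $U_k$ with probability at most $1/150$. If $\|p-U_k\|_{TV}\ge\alpha$ and $\|p_V-U_L\|_{TV}\le\alpha/8$, it rejects with probability at least $1/37$.*

*Proof.* <u>Privacy</u>: Fix $r$, $g$, and a stream. At any moment, consider the cells of all finished tables, the cells of the current table, and the stored sign $z$ if there is one. These are independent signs with means in $[-\rho,\rho]$, because each is either an initial sign or comes from its own record. The state is a function of these signs. Changing the mean of one of them changes probabilities by a factor of at most $\frac{1+\rho}{1-\rho}=e^{\varepsilon/2}$.

Now change record $t$. If the intrusion is at $M_t$ or later, at most two of the means change, namely those of the cells addressed by the old and new labels. Given the state, the output does not depend on record $t$. The privacy loss is at most $\varepsilon$.

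If the intrusion is at $W_t$ or earlier, at most the mean of $z$ changes, which costs $\varepsilon/2$. Condition on the observed state, and use the same later table initializations and the same signs for all other records in both executions. The executions then differ in at most two cells of one finished table, so their values of $\|S\|_1$ differ by at most $4$. The Laplace noise limits the additional cost to $\varepsilon/2$.

<u>Sample complexity</u>: Let $\Delta(j,v)=p(j,v)-p_V(v)/|\mathcal J|$, and let $\Delta_i$ be its restriction to $\mathcal J\times G_i$. Let $q_i=p_V(G_i)$. Since $\sum_jh(j)=0$ and $\sum_j\Delta(j,v)=0$,
$$s_i:=\sum_{j}\sum_{v\in G_i}h(j)g_v\,p(j,v)=\frac12\sum_j\sum_{v\in G_i}r_jg_v\,\Delta(j,v).$$
Fix $r$ and $g$. Splitting on the last record that writes to cell $i$, the mean of that cell in a finished table is
$$\theta_i=\rho s_i\sum_{l=0}^{n-1}(1-q_i)^l.\tag{4}$$
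The $R$ tables are independent, so $\mathbb E\|S\|_1=\sum_iF(\theta_i)$.

The statistic $\|S\|_1$ is a function of $m_0$ independent triples $(J,z,V)$ and $m_0$ independent initial signs. Each triple affects it by at most $4$, and each initial sign by at most $2$. By the Efron–Stein inequality, its variance is at most $5m_0$. The Laplace noise has variance $128/\varepsilon^2\le m_0$, since $m_0\ge K/\varepsilon^2$. By Chebyshev's inequality, the noisy statistic is within $30\sqrt{m_0}$ of its mean except with probability $1/150$.

If $p=U_k$, every $\theta_i$ is zero, and the claim about $U_k$ follows.

Now suppose $p$ satisfies the last hypothesis of the lemma. Then $\|\Delta\|_1\ge2\alpha-\alpha/4$. Call $i$ *light* if $q_i\le2/n$. Every other group has $q_i\le2(q_i-1/n)$, so those groups have total mass at most $\alpha/4$. Since $\|\Delta_i\|_1\le2q_i$, the light groups contribute at least $\alpha$ to $\|\Delta\|_1$. Each $\Delta_i$ has $k/n$ entries, so
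$$\Gamma:=\sum_{i\text{ light}}\|\Delta_i\|_2\ge\alpha\sqrt{n/k}.$$

Over the choice of $r$ and $g$, we have $\mathbb E[s_i^2]=\|\Delta_i\|_2^2/4$. The fourth moment of a Rademacher sum is at most three times its squared variance. Applying this to $g$ and then to $r$ gives $\mathbb E[s_i^4]\le9\,\mathbb E[s_i^2]^2$. Hölder's inequality then gives $\mathbb E|s_i|\ge\|\Delta_i\|_2/6$.

Thus $X=\sum_{i\text{ light}}|s_i|$ has $\mathbb E[X]\ge\Gamma/6$, and by Minkowski's inequality $\mathbb E[X^2]\le\Gamma^2/4$. By the Paley–Zygmund inequality, $X\ge\Gamma/12$ with probability at least $1/36$.

Fix such $r$ and $g$. For light $i$, the sum in (4) is at least $(1-e^{-2})n/2\ge0.4n$. Hence
$$\frac1n\sum_i|\theta_i|\ge0.4\rho X\ge\gamma:=\frac1{150}\sqrt{\frac nN}.$$
Our choice of $R$ gives $R\gamma^2\ge K/(150^2\sqrt n)$. By Jensen's inequality and Lemma 3,
$$\mathbb E\|S\|_1-nF(0)\ge n\cdot\frac{\sqrt R}{12}\cdot\frac{\sqrt K}{150\sqrt n}=\frac{\sqrt{Km_0}}{1800}>60\sqrt{m_0}$$
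for large enough $K$. The tester therefore rejects with probability at least $\frac1{36}\cdot\frac{149}{150}\ge\frac1{37}$. ∎

### 4.2 Optimal Tester: SplitTest

It remains to test the label marginal. Labels are read atomically, so we can use PanTest [5, Theorem 2]. This is an $\varepsilon$-pan-private uniformity tester for atomic records in $[L]$ with sample complexity
$$O\Big(\frac{L^{2/3}}{\alpha^{4/3}\varepsilon^{2/3}}+\frac{\sqrt L}{\alpha^2}+\frac{\sqrt L}{\alpha\varepsilon}\Big).\tag{5}$$

> **Algorithm 2: SplitTest**
>
> 1. Run TableTest on the records, and independently run PanTest with distance $\alpha/8$ on the labels. Give each privacy parameter $\varepsilon/2$.
> 2. Reduce the error of each to $1/6$ by repeating it a constant number of times on disjoint records and thresholding the number of rejections.
> 3. Reject if either amplified tester rejects.

**Theorem 2.** *Let $k$ and $L$ be powers of two with $2\le L\le k/2$, and let $\alpha\le1/4$ and $\varepsilon\le1$. SplitTest is an $\varepsilon$-pan-private uniformity tester on $O(N/\sqrt L+N^{2/3})$ split records.*

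*Proof.* <u>Privacy</u>: PanTest ignores features, so its waiting states equal its ordinary states. Each record takes part in at most one run of each tester, and the runs use independent randomness. The two privacy losses add to $\varepsilon$.

<u>Sample complexity</u>: The uniform distribution is rejected with probability at most $1/3$. If $p$ is $\alpha$-far from uniform, then either $p_V$ is $\alpha/8$-far from uniform or Lemma 4 applies. Finally, since $L\le k$, the first term of (5) is $O(N^{2/3})$ and the other two are $O(N/\sqrt L)$. ∎

## 5 Lower Bound

We now show that SplitTest is optimal. As in [5, 10], we perturb the uniform distribution by hidden random signs. A new label is evidence against uniformity only to the extent that the waiting state can predict it.

Such a prediction has two sources. The algorithm can use its knowledge of the hidden signs through the little that the waiting state reveals about the feature, which costs a factor of $\varepsilon^2$. Alternatively, it can consume that knowledge, as in the table lookup of Section 1.1. The two terms on the left side of Lemma 1 control these two sources.

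**Theorem 3.** *Let $L$ and $k/L$ be even, and let $\alpha\le1/4$, $\varepsilon\le1$, and $\delta\le\varepsilon^3/k$. Every $(\varepsilon,\delta)$-state-private uniformity tester on $m$ split records has*
$$m=\Omega\big(N/\sqrt L+N^{2/3}\big).$$

*Proof.* Let $a=k/(2L)$. Write a feature as $(i,\tau)\in[a]\times\{\pm1\}$ and a label as $(u,\sigma)\in[L/2]\times\{\pm1\}$. For a sign matrix $Y\in\{\pm1\}^{a\times L/2}$, define
$$p_Y(i,\tau,u,\sigma)=\frac{1+2\alpha\,\tau\sigma Y_{iu}}k .$$
This distribution is at distance exactly $\alpha$ from $U_k$, and its feature and label marginals are both uniform. Since $m$ samples give total variation distance at most $m\alpha$, we know that $m\ge1/(3\alpha)$.

Unless stated otherwise, $Y$ is uniformly random and the records are drawn independently from $p_Y$. For an entry $c=(i,u)$, let $Y_{-c}$ denote all other entries, and define
$$\Phi_c(Z)=\mathbb E\big[\mathbb E[Y_c\mid Z,Y_{-c}]^2\big],\qquad\lambda_{c,t}=\Phi_c(W_t,J_t)-\Phi_c(W_t).$$
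We first record what privacy says about the posterior of a feature.

**Lemma 5.** *Let $Z$ be the output of an $(\varepsilon,\delta)$-randomizer on a uniform feature $(I,\tau)$. Fix $i$, and let $\pi=\mathbb P[I=i\mid Z]$ and $\beta=\mathbb E[\tau\mathbf 1_{I=i}\mid Z]$. There is an event $\mathcal E$, determined by $Z$, on which $\pi\le8/a$ and $|\beta|\le\varepsilon\pi$, and which satisfies*
$$\mathbb P[I=i\text{ and not }\mathcal E]\le\frac{6\delta}{a\varepsilon}.$$
*Moreover, $\mathbb E[\beta^2]\le10\varepsilon^2/a^2$.*

*Proof.* Suppose that $\nu(S)\le e^\varepsilon\nu'(S)+\delta$ for all $S$. Taking $S=\{d\nu>e^{2\varepsilon}d\nu'\}$ gives $\nu(S)\le e^{-\varepsilon}\nu(S)+\delta$. Hence $\nu'(S)\le\nu(S)\le2\delta/\varepsilon$.

Let $\nu_\pm$ be the law of $Z$ given the feature $(i,\pm1)$. Let $\nu_i$ be their average, and let $\bar\nu$ be the law of $Z$. Apply the observation above to $(\nu_+,\nu_-)$, $(\nu_-,\nu_+)$, and $(\nu_i,\bar\nu)$. Let $\mathcal E$ be the event that $Z$ avoids all three resulting sets. Its complement has $\nu_i$-measure at most $6\delta/\varepsilon$.

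On $\mathcal E$ we have $\pi\le e^{2\varepsilon}/a\le8/a$ and $|\beta|\le\tanh(\varepsilon)\pi\le\varepsilon\pi$. Finally, $\beta^2\le\pi$ always holds, and $\mathbb E[\pi]=1/a$. Thus $\mathbb E[\beta^2]\le8\varepsilon^2/a^2+6\delta/(a\varepsilon)$, and the last claim follows from $\delta\le\varepsilon^3/(4a)$. ∎

<u>Bounding what the algorithm knows</u>: Fix $c=(i,u)$ and a value of $Y_{-c}$, and apply Lemma 1 with $B=Y_c$. The difference $f_+-f_-$ equals $4\alpha\tau\sigma$ on records with indices $(i,u)$, and is zero elsewhere.

For fixed $Y$, the state $W_t$ is an $(\varepsilon,\delta)$-randomizer of $J_t$, because the privacy inequality survives averaging over the earlier records. Lemma 5 therefore gives
$$\kappa_t\le\frac2L\cdot16\alpha^2\cdot\frac{10\varepsilon^2}{a^2}=O\Big(\frac{\alpha^2\varepsilon^2L}{k^2}\Big).$$
Averaging Lemma 1 over $Y_{-c}$, we obtain
$$\max_s\Phi_c(M_s)=O\Big(\frac{\alpha^2\varepsilon^2mL}{k^2}\Big),\qquad\sum_{t=1}^m\lambda_{c,t}=O\Big(\frac{\alpha^2\varepsilon^2mL}{k^2}\Big).\tag{6}$$

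When $L>m$, the group privacy estimate of [5] improves on the first of these bounds. We give a proof that also covers $\delta>0$.

**Lemma 6.** *For all $c$ and $s$, $\Phi_c(M_s)=O(\alpha^2\varepsilon^2m^2/k^2)$.*

*Proof.* Fix $Y_{-c}$. The two record distributions with $Y_c=\pm1$ are at distance $\zeta=8\alpha/k$. They can therefore be written as $(1-\zeta)q+\zeta q_\pm$ for some distributions $q,q_+,q_-$.

Fix an event for $M_s$, and fix the laws of all records but one. Let $x,x_+,x_-$ be the probabilities of the event when that record is drawn from $q,q_+,q_-$ respectively. Privacy gives $x_+\le e^\varepsilon\min\{x,x_-\}+\delta$, so
$$\zeta(x_+-x_-)\le2\zeta\varepsilon\big((1-\zeta)x+\zeta x_-\big)+\zeta\delta.$$
The same holds with the signs exchanged.

Let $\varepsilon'=2\zeta\varepsilon m$. If $\varepsilon'>1$, the lemma follows from $\Phi_c\le1$. Otherwise, switch the records one at a time. This shows that the two laws $P_\pm$ of $M_s$ satisfy $P_\pm(S)\le e^{\varepsilon'}P_\mp(S)+\delta'$ for all $S$, where $\delta'=3\zeta\delta m$.

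Let $p_\pm$ be their densities, and let $r$ be the positive part of $\max\{p_+,p_-\}-e^{\varepsilon'}\min\{p_+,p_-\}$. Then
$$\int r\le2\delta',\qquad r\le p_++p_-,\qquad|p_+-p_-|\le\varepsilon'(p_++p_-)+r.$$
Hence $\mathrm{LC}(P_+,P_-)\le2\varepsilon'^2+2\delta'$. Since $\delta\le\varepsilon^3/k$ and $m\ge1/(3\alpha)$, both terms are $O(\alpha^2\varepsilon^2m^2/k^2)$. ∎

By (1), (6), and Lemma 6, for all $c$ and $t$,
$$\Phi_c(W_t)=O\Big(\frac{\alpha^2\varepsilon^2m\min\{L,m\}}{k^2}\Big).\tag{7}$$

<u>Bounding the evidence in a label</u>: Let $\mathcal D_t$ be the KL divergence of the law of $M_t$ from its law under uniform records. Then $\mathcal D_0=0$. In both experiments $J_t=(I_t,\tau_t)$ is uniform and independent of $M_{t-1}$, so passing to $W_t$ cannot increase the divergence.

Under uniform records, $V_t$ is uniform given $W_t$. In the perturbed experiment,
$$\mathbb P[V_t=(u,\sigma)\mid W_t]=\frac{1+2\alpha\sigma X_{u,t}}L,\qquad\text{where }X_{u,t}=\mathbb E[\tau_tY_{I_tu}\mid W_t].$$
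The chain rule, data processing, and $\mathrm{KL}\le\chi^2$ give
$$\mathcal D_m\le4\alpha^2\cdot\frac2L\sum_{u}\sum_{t=1}^m\mathbb E[X_{u,t}^2].\tag{8}$$

Fix $u$ and $t$. For $c=(i,u)$, the pair $Z_c=(W_t,Y_{-c})$ is an $(\varepsilon,\delta)$-randomizer of $J_t$, since $J_t$ is independent of $Y$ and the earlier records. Let $\pi_c,\beta_c,\mathcal E_c$ be given by Lemma 5 for $Z_c$ and $i$. Define
$$\eta_c=\mathbb E[Y_c\mid Z_c],\qquad\xi_c=\mathbb E[Y_c\mid Z_c,J_t]-\eta_c,$$
so that $\mathbb E[\eta_c^2]=\Phi_c(W_t)$ and $\mathbb E[\xi_c^2]=\lambda_{c,t}$. We can now separate the two sources of prediction:
$$x_c:=\mathbf 1_{\mathcal E_c}\,\mathbb E[\tau_t\mathbf 1_{I_t=i}Y_c\mid Z_c]=\mathbf 1_{\mathcal E_c}\Big(\beta_c\eta_c+\mathbb E[\tau_t\mathbf 1_{I_t=i}\,\xi_c\mid Z_c]\Big).$$
On $\mathcal E_c$ we have $|\beta_c|\le8\varepsilon/a$ and $\pi_c\le8/a$. By Cauchy–Schwarz, the square of the last conditional expectation is at most $\pi_c\,\mathbb E[\xi_c^2\mid Z_c]$. Therefore
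$$\mathbb E[x_c^2]\le\frac{128\varepsilon^2}{a^2}\Phi_c(W_t)+\frac{16}a\lambda_{c,t}.$$

By the tower rule,
$$X_{u,t}=\sum_{i=1}^a\mathbb E[x_{(i,u)}\mid W_t]+\mathbb E[T\mid W_t],$$
where $T$ equals $\tau_tY_{I_tu}$ if $\mathcal E_{(I_t,u)}$ fails and equals zero otherwise. Lemma 5 gives $\mathbb E[T^2]\le6\delta/\varepsilon$. By Cauchy–Schwarz and Jensen's inequality,
$$\mathbb E[X_{u,t}^2]\le\sum_{i=1}^a\Big(\frac{256\varepsilon^2}a\Phi_{(i,u)}(W_t)+32\lambda_{(i,u),t}\Big)+\frac{12\delta}\varepsilon .$$

<u>Combining the bounds</u>: Sum the last inequality over $t$. Use (7) for its first term, (6) and $a=k/(2L)$ for its second, and $\delta\le\varepsilon^3/k$ for its third. This gives
$$\sum_{t=1}^m\mathbb E[X_{u,t}^2]=O\Big(\frac{\alpha^2\varepsilon^4m^2\min\{L,m\}}{k^2}+\frac{\alpha^2\varepsilon^2m}k+\frac{\varepsilon^2m}k\Big).$$
Substituting into (8),
$$\mathcal D_m=O\Big(\frac{m^2\min\{L,m\}}{N^2}+\frac mN\Big).$$

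A tester's output distributions in the two experiments are at distance at least $1/3$, so Pinsker's inequality gives $\mathcal D_m\ge2/9$. Hence either $m=\Omega(N)$, or both $m^2L=\Omega(N^2)$ and $m^3=\Omega(N^2)$. In either case, $m=\Omega(N/\sqrt L+N^{2/3})$. ∎

## A Deferred Proofs

*Proof of Lemma 2.* Let $r=\lceil\log_2(2/\beta)\rceil$. For each level $i\in[r]$, draw $\lceil6r/(2^i\beta)\rceil$ coins and flip each $\lceil C2^i\log(1/\beta)\rceil$ times, for a large constant $C$. Reject if some coin at some level $i$ has empirical mean exceeding $2^{-i/2}/2$ in absolute value. This uses $O(\beta^{-1}\log^3(1/\beta))$ flips.

There are $O(r/\beta)$ coins. By Hoeffding's inequality and a union bound, with probability at least $0.95$ every empirical mean is within its level's threshold of the true mean. This settles the case $b\equiv0$.

Now suppose $\mathbb E[b^2]\ge\beta$. Pointwise,
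$$b^2\le2^{-r}+\sum_{i=1}^r2^{-i}\,\mathbf 1[b^2>2^{-i}],$$
and $2^{-r}\le\beta/2$. So some level $i$ has $\mathbb P[b^2>2^{-i}]\ge2^i\beta/(2r)$. That level draws a coin with $|b|>2^{-i/2}$ with probability at least $1-e^{-3}>0.95$. An accurate estimate for this coin causes rejection. ∎

*Proof of Lemma 3.* Evenness follows by symmetry. Let $T$ be a sum of $R-2$ independent signs with mean $\theta$. Since $R$ is even, $T$ is even. Differentiating the product distribution twice gives
$$F''(\theta)=R(R-1)\,\mathbb E\Big[\frac{|T+2|-2|T|+|T-2|}4\Big]=R(R-1)\,\mathbb P[T=0]\ge0.$$
For $\theta^2\le1/R$,
$$\mathbb P[T=0]=\binom{R-2}{R/2-1}2^{-(R-2)}(1-\theta^2)^{R/2-1}\ge\frac1{\sqrt{2R}}\cdot\frac12,$$
so $F''(\theta)\ge R^{3/2}/6$. Since $F'(0)=0$, we get $F(\theta)-F(0)\ge R^{3/2}\theta^2/12$ on this range.

For larger $\theta$, convexity implies that $(F(\theta)-F(0))/\theta$ is at least its value at $\theta=R^{-1/2}$, which is at least $R/12$. ∎
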